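\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\avr}{\mathsf{AV@R}}
\newcommand{\hvr}{\mathsf{HV@R}}
\newcommand{\M}{\mathcal M}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Hs}{\mathcal H}
\newcommand{\K}{\mathcal K}
\newcommand{\U}{\mathcal U}
\newcommand{\cL}{\mathfrak L}
\newcommand{\cM}{\mathfrak M}
\newcommand{\cS}{\mathfrak S}
\newcommand{\bbr}{\mathbb R}
\newcommand{\bbc}{\mathbb C}
\newcommand{\bbe}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

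\begin{document}

\title{\bf Kusuoka Representations\\ for Noncommuting Observables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all law invariant coherent risk measures on the bounded observables of an infinite dimensional quantum system in a faithful normal state, and more generally on any properly infinite von Neumann algebra with such a state. No continuity is assumed. The place of the Average Value-at-Risk in Kusuoka's theorem is taken by the worst case expectation over a Hellinger ball. Each of these risk measures is a supremum of explicit elementary ones, and each elementary one is an infimum of mixtures of Hellinger risk measures. The infimum cannot be omitted. There is a smallest closed representing set, which is obtained from L\"owner kernels.

The same formula characterizes the classical law invariant coherent risk measures which remain coherent on Hermitian matrices of all orders, under all faithful states. Among those which are finite on some $L_p$, $1\le p<\infty$, only the expectation does.
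\end{abstract}

\section{Introduction}\label{sec:intro}

Kusuoka's theorem \cite{Kus,JST} describes the law invariant coherent risk measures on a nonatomic probability space. Pichler and Shapiro \cite{PS}, following \cite{Sha}, studied its minimal form and asked how much of it survives on other spaces. It survives on finitely many equally likely atoms, and it can fail when the atoms have unequal probabilities (see also \cite{NR}). For atoms of probabilities $2\cdot3^{-k}$, $k\ge1$, different random variables even have different laws, so that law invariance says nothing.

In this paper we ask both questions for losses which need not commute. Put the same probabilities on the diagonal of a density operator, and admit all bounded self-adjoint operators instead of the diagonal ones only. Every such observable still has a law. We show that law invariance is now far more restrictive than on a nonatomic space, and we find all the coherent risk measures which satisfy it.

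\medskip
Throughout, $\M$ is a von Neumann algebra with a normal state $\varphi$, and $\Z$ is the space of its self-adjoint elements. The reader may think of the algebra $B(\Hs)$ of bounded operators on a Hilbert space, with $\varphi(Z)=\Tr(DZ)$ for a \emph{density operator} $D$, i.e., a positive operator of trace one. This state is faithful iff $D$ is injective. The classical case is $\M=L_\infty$ with $\varphi=\bbe$. The \emph{law} $P_Z$ of $Z\in\Z$ is defined by $\int g\,dP_Z=\varphi(g(Z))$. A functional $\rho:\Z\to\bbr$ is \emph{law invariant} if $\rho(Z)$ depends only on $P_Z$. It is a \emph{coherent risk measure} \cite{ADEH} if for all $Z,Z'\in\Z$:
\begin{description}
\item[\rm(A1)] $\rho(Z)\le\rho(Z')$ whenever $Z'-Z$ is a positive operator;
\item[\rm(A2)] $\rho(Z+Z')\le\rho(Z)+\rho(Z')$;
\item[\rm(A3)] $\rho(Z+a)=\rho(Z)+a$ for $a\in\bbr$;
\item[\rm(A4)] $\rho(tZ)=t\rho(Z)$ for $t\ge0$.
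\end{description}
By (A1) and (A3), $\rho$ is 1-Lipschitz in the operator norm.

Let $\cL$ be the set of compactly supported laws on $\bbr$ and $\cL_0$ the subset of finitely supported ones. We write $\bbe(\nu)$ for the mean of $\nu$ and $b(\nu):=\max\supp\nu$, and we do not distinguish between $\rho(Z)$ and $\rho(P_Z)$. A law invariant coherent risk measure on $L_\infty[0,1]$ is called \emph{classical}. By \cite{Kus,JST}, every classical risk measure has the form
\begin{equation}\label{kus}
\rho(\nu)=\sup_{\mu\in\cM}\int_0^1\avr_\alpha(\nu)\,d\mu(\alpha),\qquad
\avr_\alpha(\nu):=\frac1{1-\alpha}\int_\alpha^1F_\nu^{-1}(u)\,du,
\end{equation}
where $\cM$ is a set of probability measures on $[0,1]$ and $\avr_1:=b$.

\paragraph{Note:} We shall repeatedly use that a classical risk measure satisfies
\begin{equation}\label{cont}
\rho(\nu_k)\to\rho(\nu)\quad\text{if $\nu_k\to\nu$ weakly within a bounded interval and $b(\nu_k)\to b(\nu)$.}
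\end{equation}
Indeed, the nondecreasing functions $\alpha\mapsto\avr_\alpha(\nu_k)$ then converge pointwise on $[0,1]$ to a continuous function, and hence uniformly.

\medskip
If $\varphi$ is a faithful trace, the Average Value-at-Risk is still coherent (cf.~\cite{FK}). For other states it need not be. Take $0<\alpha<1$, $D=\mathrm{diag}(1-\e,\e)$, and the projections $Z$ onto $(0,1)$ and $Z'$ onto $(\sqrt{1-\alpha},\sqrt\alpha)$. As $\e\downarrow0$ we get $\avr_\alpha(Z)\to0$ and $\avr_\alpha(Z')\to1$, although $\|Z-Z'\|=\sqrt{1-\alpha}$. Its substitute turns out to be the \emph{Hellinger risk measure}
\begin{equation}\label{hvr}
\hvr_\alpha(\nu):=\inf_{t>b(\nu)}\{t-(1-\alpha)h_\nu(t)\},\qquad
h_\nu(t):=\Big(\int\frac{d\nu(x)}{t-x}\Big)^{-1},
\end{equation}
$\alpha\in[0,1]$. This is the dual form of the worst case expectation over a Hellinger ball.

Our main result (Theorems \ref{th:roof} and \ref{th:main}) concerns a faithful normal state on $B(\Hs)$ with $\dim\Hs=\infty$, or on any properly infinite algebra. There the law invariant coherent risk measures are exactly the functionals
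\begin{equation}\label{main}
\rho(Z)=\sup_{\theta\in\cS}\;\inf_{\mu\in\cM_\theta}\int_0^1\hvr_\alpha(Z)\,d\mu(\alpha),
\qquad\emptyset\ne\cS\subset\Theta .
\end{equation}
Here $\Theta$ is a compact set of discrete probability measures on $[0,1]$, and the sets $\cM_\theta$ are explicit. Neither depends on the algebra or on the state. For each $\rho$ there is a smallest closed $\cS$ (Theorem \ref{th:min}), and suprema of mixtures alone do not suffice (Theorem \ref{th:inf}).

For functionals which are linear in the law, $Z\mapsto\varphi(g(Z))$, the corresponding question is answered by the theory of operator monotone and operator convex functions of L\"owner and Kraus \cite{Low,Kra}. From this theory we borrow the compression argument of Davis \cite{Dav}. The relation between operator convexity and dilations is developed in general by Davidson and Kennedy \cite{DK}. Particular risk measures of our class are implicit in Alberti's formula for the transition probability \cite{Alb} and in the variational formulas of Berta, Fawzi and Tomamichel \cite{BFT}. Rey-Bellet \cite{RB} reduces worst case expectations over quantum R\'enyi balls to classical problems for auxiliary laws. We are not aware of an earlier description of the whole class. The use of Mazur's theorem to obtain a minimal representation is taken from \cite{PS}.

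\medskip
Section \ref{sec:spec} constructs the elementary risk measures, and Section \ref{sec:rep} proves the representation. Minimal sets are the subject of Section \ref{sec:min}. In Section \ref{sec:dom} we identify the associated dominance relation and show that the infimum in \eqref{main} is needed. Section \ref{sec:ex} contains examples, and Section \ref{sec:concl} concludes.

\section{Spectral risk measures for observables}\label{sec:spec}

Hilbert spaces are complex, scalar products are linear in the second argument, and $uv^*$ is the operator $\eta\mapsto\lan v,\eta\ran u$. Given $\nu\in\cL$ we write $b=b(\nu)$, $X$ for multiplication by $x$ on $L_2(\nu)$, $\one$ for the constant function, and
\[
L:=b-X\ge0 .
\]
The harmonic mean $h_\nu$ is positive and concave on $(b,\infty)$. We have $h_\nu(t)\le t-\bbe(\nu)$, and the difference tends to zero as $t\to\infty$. Thus $\hvr_0=\bbe$ and $\hvr_1=b$. As an infimum of increasing affine functions, $\alpha\mapsto\hvr_\alpha(\nu)$ is nondecreasing, concave and continuous on $[0,1]$.

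\begin{lemma}\label{lem:hel}
For $\nu\in\cL$ and $\alpha\in[0,1]$,
\begin{equation}\label{hel}
b-\hvr_\alpha(\nu)=\min\big\{\lan\eta,L\eta\ran:\ \eta\in L_2(\nu),\ \|\eta\|\le1,\ \lan\one,\eta\ran=\sqrt{1-\alpha}\big\}.
\end{equation}
\end{lemma}

\begin{proof}
The minimum exists by weak compactness. For $\alpha=0$ only $\eta=\one$ is feasible and the claim is clear. For $\alpha>0$ the constraint $\|\eta\|^2\le1$ satisfies the Slater condition, and we dualize it with the multiplier $t-b$. Let $t>b$. By the Cauchy--Schwarz inequality, the minimum of $\lan\eta,(t-X)\eta\ran$ subject to the linear constraint is $(1-\alpha)h_\nu(t)$, attained at a multiple of $(t-x)^{-1}$. So the dual function is $(1-\alpha)h_\nu(t)-t+b$. Its value at $t=b$ does not exceed its limit as $t\downarrow b$, and \eqref{hel} follows.
\end{proof}

\begin{example}
Let $\nu_p:=(1-p)\delta_0+p\delta_1$, $0<p<1$. In a suitable orthonormal basis $\one,u$ of $L_2(\nu_p)$, the operator $L$ is the projection onto $\sqrt{1-p}\,\one-\sqrt p\,u$. Writing $\eta=\sqrt{1-\alpha}\,\one+zu$ we obtain
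\begin{equation}\label{bern}
1-\hvr_\alpha(\nu_p)=\min_{|z|\le\sqrt\alpha}\big|\sqrt{(1-p)(1-\alpha)}-\sqrt p\,z\big|^2 .
\end{equation}
\end{example}

A classical spectral risk measure is the value of a transport problem (see, e.g., \cite{BBP}). We use a similar problem, in which contractions replace the transport plans. Let $\K$ be a separable Hilbert space with a distinguished unit vector $e$, and $\sigma$ a positive trace class operator on $\K$. Put
\begin{equation}\label{cost}
c(\sigma,\nu):=\min\big\{\Tr(\sigma V^*LV):\ V:\K\to L_2(\nu)\text{ linear},\ \|V\|\le1,\ Ve=\one\big\}.
\end{equation}
The minimum exists, because in the weak operator topology the feasible set is compact and the objective is lower semicontinuous. Every feasible $V$ satisfies $V^*\one=e$, since $\|V^*\one\|\le1$ and $\lan V^*\one,e\ran=1$. With $\|\cdot\|_1$ the trace norm, we have
\begin{gather}
|c(\sigma,\nu)-c(\sigma',\nu)|\le\|L\|\,\|\sigma-\sigma'\|_1,\label{lip}\\
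c(\sigma_1\oplus\sigma_2,\nu)=c(\sigma_1,\nu)\quad\text{if $e$ lies in the first summand.}\label{sum}
\end{gather}
For \eqref{sum}, take $V=0$ on the second summand.

By \eqref{sum} we may restrict $\sigma$ to the cyclic subspace generated by $e$. Therefore $c(\sigma,\nu)$ depends only on the spectral measure $\theta$ of $\sigma$ at $e$, given by $\int g\,d\theta=\lan e,g(\sigma)e\ran$. The measures which arise from operators of trace at most one form the set
\[
\Theta:=\Big\{\theta\text{ a probability measure on }[0,1]:\ \sum_{s\in\supp\theta}s\le1\Big\},
\]
which we equip with the weak topology. For $\theta\in\Theta$ let $S$ be multiplication by $s$ on $L_2(\theta)$. Then $\sigma_\theta:=S\oplus(1-\Tr S)$ is a density operator on $L_2(\theta)\oplus\bbc$, with spectral measure $\theta$ at $e=(\one,0)$.

\begin{definition}
The \emph{spectral risk measure} with parameter $\theta\in\Theta$ is
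\[
\rho_\theta(\nu):=b(\nu)-c(\sigma_\theta,\nu),\qquad\nu\in\cL .
\]
\end{definition}

\begin{lemma}\label{lem:dil}
Let $\sigma$ be a density operator on $\K$ with spectral measure $\theta$ at $e$. Let $B$ be a bounded self-adjoint operator on a Hilbert space $\Hs$, with spectral measure $\nu$ at a unit vector $\xi$, and suppose that $B\le b(\nu)$.
\begin{itemize}
\item[\rm(i)] $\Tr(\sigma W^*BW)\le\rho_\theta(\nu)$ for every isometry $W:\K\to\Hs$ with $We=\xi$.
\item[\rm(ii)] If $\Hs=L_2(\nu)\oplus\K$, $B=X\oplus bI$ and $\xi=(\one,0)$, then some such $W$ gives equality.
\item[\rm(iii)] Let $e_0$ be a unit vector in $\ell_2$. Then $\rho_\theta(\nu)$ is the supremum of $\Tr(\sigma W^*(B\otimes I)W)$ over the isometries $W:\K\to\Hs\otimes\ell_2$ with $We=\xi\otimes e_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Identify the cyclic subspace of $B$ generated by $\xi$ with $L_2(\nu)$, and let $P$ be the projection onto it. Then $b-B\ge PLP$, and $PW$ is feasible in \eqref{cost}. This gives (i).

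Let $V$ be optimal in \eqref{cost} and $R:=(I-V^*V)^{1/2}$, so that $Re=0$. For (ii) take $W\eta:=(V\eta,R\eta)$. In (iii), one inequality is (i) applied to $B\otimes I$. For the other, note that $b$ lies in the spectrum of $B$. Choose a unit vector $u$ with $\lan u,(b-B)u\ran<\e$ and an isometry $J:\K\to\ell_2$ with range orthogonal to $e_0$. The isometry $W\eta:=V\eta\otimes e_0+u\otimes JR\eta$ satisfies $W^*((b-B)\otimes I)W\le V^*LV+\e$.
\end{proof}

\begin{definition}
A functional $\rho:\cL\to\bbr$ is \emph{operator coherent} if $Z\mapsto\rho(P_Z)$ is a coherent risk measure on every von Neumann algebra with a faithful normal state.
\end{definition}

Such a functional is in particular classical, so it satisfies \eqref{cont} and is determined by its values on $\cL_0$.

\begin{proposition}\label{pr:coh}
For every nonempty $\cS\subset\Theta$, the functional $\sup_{\theta\in\cS}\rho_\theta$ is operator coherent.
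\end{proposition}

\begin{proof}
Let $(\pi,\Hs,\xi)$ be the GNS representation of a faithful normal state $\varphi$. The spectral measure of $\pi(Z)$ at $\xi$ is $P_Z$, and $Z\le b(P_Z)$ by faithfulness. By Lemma \ref{lem:dil}(iii), $\rho_\theta(Z)$ is the supremum of the states $Z\mapsto\Tr(\sigma_\theta W^*(\pi(Z)\otimes I)W)$ over a family of isometries which does not depend on $Z$. A supremum of states satisfies (A1)--(A4).
\end{proof}

We now express $\rho_\theta$ by Hellinger risk measures. Consider all finite or countable decompositions of $\sigma_\theta$ into pure states,
\begin{equation}\label{dec}
\sigma_\theta=\sum_kq_k\,\eta_k\eta_k^*,\qquad q_k>0,\quad\|\eta_k\|=1 .
\end{equation}
The vectors $\eta_k$ need not be orthogonal. Let $\cM_\theta$ be the set of the resulting probability measures $\sum_kq_k\delta_{\alpha_k}$, where $\alpha_k:=1-|\lan e,\eta_k\ran|^2$.

\begin{theorem}\label{th:roof}
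For $\theta\in\Theta$ and $\nu\in\cL$,
\begin{equation}\label{roof}
\rho_\theta(\nu)=\inf_{\mu\in\cM_\theta}\int_0^1\hvr_\alpha(\nu)\,d\mu(\alpha).
\end{equation}
If $\theta$ has finite support, the infimum is attained at a finite decomposition.
\end{theorem}

\begin{proof}
Let $V$ be feasible in \eqref{cost}. Then $\|V\eta_k\|\le1$ and $\lan\one,V\eta_k\ran=\lan e,\eta_k\ran$, so that by Lemma \ref{lem:hel}
\begin{equation}\label{term}
\lan V\eta_k,LV\eta_k\ran\ge b-\hvr_{\alpha_k}(\nu).
\end{equation}
Summation gives ``$\le$'' in \eqref{roof}.

For the converse, first let $\sigma$ be any positive operator on a finite dimensional $\K$. We construct a finite decomposition of $\sigma$ with $c(\sigma,\nu)\le\sum_kq_k(b-\hvr_{\alpha_k}(\nu))$. The feasible operators are $V=\one e^*+Y$, where $Y:e^\perp\to\one^\perp$ is extended by $Ye=0$ and satisfies $Y^*Y\le I$. This is a convex problem with the Slater point $Y=0$. By Lagrange duality \cite[Chapter 8]{Lue} there is an operator $\Lambda\ge0$ on $e^\perp$ such that
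\begin{equation}\label{lag}
c(\sigma,\nu)\le\Tr(\sigma V^*LV)+\Tr\big(\Lambda(Y^*Y-I)\big)\quad\text{for \emph{all} linear }Y:e^\perp\to\one^\perp .
\end{equation}

Let $\sigma'$ be the compression of $\sigma$ to $e^\perp$. Two positive semidefinite matrices are simultaneously diagonalizable by congruence. Hence there is a basis $u_1,\dots,u_d$ of $e^\perp$, not necessarily orthogonal, such that
\[
\sigma'=\sum_{k=1}^ds_ku_ku_k^*,\qquad\Lambda=\sum_{k=1}^dl_ku_ku_k^*,\qquad s_k,l_k\ge0 .
\]
As $\sigma\ge0$, the component of $\sigma e$ in $e^\perp$ equals $\sigma'w$ for some $w\in e^\perp$. Put $\gamma_k:=\lan w,u_k\ran$ and $v_k:=\gamma_ke+u_k$. Comparing blocks we find
\[
\sigma=s_0ee^*+\sum_{k=1}^ds_kv_kv_k^*,\qquad s_0:=\lan e-w,\sigma(e-w)\ran\ge0 .
\]
Let $\alpha_k:=\|u_k\|^2/\|v_k\|^2$. A scalar multiple of a minimizer in \eqref{hel} has the form $\gamma_k\one+z_k$, where $z_k\perp\one$, $\|z_k\|\le\|u_k\|$ and
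\[
\lan\gamma_k\one+z_k,L(\gamma_k\one+z_k)\ran=\|v_k\|^2\big(b-\hvr_{\alpha_k}(\nu)\big).
\]
Define $Yu_k:=z_k$. This operator need not be a contraction, but the last term in \eqref{lag} equals $\sum_kl_k(\|z_k\|^2-\|u_k\|^2)\le0$. Since $Vv_k=\gamma_k\one+z_k$, we obtain
\[
c(\sigma,\nu)\le s_0\big(b-\hvr_0(\nu)\big)+\sum_{k=1}^ds_k\|v_k\|^2\big(b-\hvr_{\alpha_k}(\nu)\big),
\]
as required. This settles the case of finite support.

In general, apply this to the part $\sigma_N$ of $\sigma_\theta$ formed by its $N$ largest eigenvalues, on the span of $e$ and the range of $\sigma_N$. Decompose $\sigma_\theta-\sigma_N$ by eigenvectors. The added terms are nonnegative, so the resulting decomposition of $\sigma_\theta$ has $\sum_kq_k(b-\hvr_{\alpha_k}(\nu))\ge c(\sigma_N,\nu)$. By \eqref{lip} the right hand side tends to $c(\sigma_\theta,\nu)$.
\end{proof}

For $\theta=\alpha\delta_0+(1-\alpha)\delta_1$ the operator $\sigma_\theta$ has rank one, and $\rho_\theta=\hvr_\alpha$. So the Hellinger risk measures are operator coherent. For any $\theta\in\Theta$, with $\kappa(\theta):=1-\int s\,d\theta(s)$, we have
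\begin{equation}\label{sand}
(1-\kappa(\theta))\,\bbe+\kappa(\theta)\,b\ \le\ \rho_\theta\ \le\ \hvr_{\kappa(\theta)} .
\end{equation}
The first inequality follows by taking $V=\one e^*$. The second follows from concavity in $\alpha$, because every $\mu\in\cM_\theta$ has mean $\kappa(\theta)$.

\section{Kusuoka representation on noncommutative spaces}\label{sec:rep}

We begin with matrices. Call $\rho:\cL_0\to\bbr$ \emph{matrix coherent} if $Z\mapsto\rho(P_Z)$ is coherent on the Hermitian $n\times n$ matrices, for every $n$ and every positive definite density matrix.

\begin{theorem}\label{th:mat}
A functional $\rho:\cL_0\to\bbr$ is matrix coherent iff $\rho=\sup_{\theta\in\cS}\rho_\theta$ on $\cL_0$ for a nonempty $\cS\subset\Theta$. The operator coherent functionals on $\cL$ are exactly these suprema.
\end{theorem}

\begin{proof}
By Proposition \ref{pr:coh} and \eqref{cont}, it suffices to represent a matrix coherent $\rho$. Diagonal matrices show that $\rho$ is coherent on the simple functions on $[0,1]$. By uniform approximation it extends to a classical risk measure, so it satisfies \eqref{cont}.

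\emph{Step 1: passage to a pure state.} Let $e$ be the first basis vector of $\bbc^n$, and $\nu_B$ the spectral measure at $e$ of a Hermitian matrix $B$. Call $B$ \emph{visible} if its largest eigenvalue is $b(\nu_B)$. Visible matrices are dense, since a small rotation moves a top eigenvector out of $e^\perp$.

Let $r_n^\e(B)$ be the value of $\rho$ at the law of $B$ under the density matrix $(1-\e)ee^*+\e I/n$. The functionals $r_n^\e$ are coherent, and invariant under conjugation by unitaries which fix $e$. For visible $B$, \eqref{cont} gives $r_n^\e(B)\to\rho(\nu_B)$ as $\e\downarrow0$. Being 1-Lipschitz, the $r_n^\e$ therefore converge everywhere. The limit $r_n$ is coherent, has the same invariance, and equals $\rho(\nu_B)$ at visible $B$.

\emph{Step 2: compression.} Let $B$ be Hermitian of order $N>n$, with upper left $n\times n$ corner $B_n$. We claim that
\begin{equation}\label{comp}
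r_n(B_n)\le r_N(B).
\end{equation}
If $C$ is Hermitian of order $n$ and $t>\|C\|$, then $r_N(C\oplus(-tI))=r_n(C)$. Indeed, for visible $C$ both sides equal $\rho(\nu_C)$, and the general case follows by continuity. Now take $t>\|B\|$ and $U:=I_n\oplus(-I_{N-n})$. Then $B_n\oplus(-tI)\le\frac12(B+UBU)$, and \eqref{comp} follows from monotonicity, convexity and invariance of $r_N$.

\emph{Step 3: a supporting spectral risk measure.} Let $\nu^0\in\cL_0$ have $n$ atoms, and choose a visible $A$ of order $n$ with $\nu_A=\nu^0$. Since $r_n$ is coherent, a subgradient at $A$ is a density matrix $\sigma$ with $\Tr(\sigma C)\le r_n(C)$ for all $C$, and equality at $A$. Let $\theta$ be its spectral measure at $e$. Lemma \ref{lem:dil}(i) with $W=I$ gives $\rho(\nu^0)=\Tr(\sigma A)\le\rho_\theta(\nu^0)$.

For an arbitrary $\nu\in\cL_0$, take $B$ and $W$ from Lemma \ref{lem:dil}(ii). Complete the columns of $W$ to an orthonormal basis. In this basis $B$ is a visible matrix of some order $N$, with $\nu_B=\nu$ and $B_n=W^*BW$. By \eqref{comp},
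\[
\rho_\theta(\nu)=\Tr(\sigma B_n)\le r_n(B_n)\le r_N(B)=\rho(\nu).
\]
Thus $\rho_\theta\le\rho$ on $\cL_0$, with equality at $\nu^0$. Let $\cS$ collect one such $\theta$ for each $\nu^0$.
\end{proof}

We turn to a single algebra with a single state. Recall that $\M$ is \emph{properly infinite} iff its identity is the sum of an infinite sequence of orthogonal projections, each equivalent to the identity \cite[Section V.1]{Tak}. This holds for $B(\Hs)$ with $\dim\Hs=\infty$, and for all algebras of types $\mathrm{II}_\infty$ and III. Such a space contains an exact copy of every faithful matrix probability space.

\begin{lemma}\label{lem:emb}
Let $\M$ be properly infinite and $D_0$ a positive definite density matrix of order $n$. There is a unital $*$-homomorphism $\pi:M_n(\bbc)\to\M$ with $\varphi(\pi(A))=\Tr(D_0A)$ for all $A$.
\end{lemma}

\begin{proof}
Let $N:=n^2$. From the sequence of projections choose $N-1$ on which $\varphi$ is very small. The sum of the remaining ones is again equivalent to the identity. These $N$ equivalent projections are the diagonal matrix units of a unital copy of $M_N(\bbc)$ in $\M$. On this copy, $\varphi$ gives almost all its weight to one minimal projection $v_0v_0^*$. We may therefore assume that its density is within trace distance $\e$ of $v_0v_0^*$, where $\e$ is the smallest eigenvalue of $D_0$.

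Identify $\bbc^N$ with the $n\times n$ matrices under the Hilbert--Schmidt product, in such a way that $v_0=I/\sqrt n$. Let $\lambda(A)\in M_N(\bbc)$ be left multiplication by $A$. For a density matrix $D$, the unit vector $v_D:=D^{1/2}$ satisfies $\lan v_D,\lambda(A)v_D\ran=\Tr(DA)$ and $\lan v_0,v_D\ran>0$. Let $U_D$ be the reflection in the line spanned by $v_0+v_D$. It depends continuously on $D$ and maps $v_0$ to $v_D$.

Put $\pi_D(A):=U_D\lambda(A)U_D$, and let $\Gamma(D)$ be the density matrix of $\varphi\circ\pi_D$. Then $\Gamma$ is continuous and $\|\Gamma(D)-D\|_1\le\e$. Hence $D\mapsto D_0+D-\Gamma(D)$ maps the density matrices into themselves. By Brouwer's theorem it has a fixed point $D$, and there $\Gamma(D)=D_0$.
\end{proof}

\begin{theorem}\label{th:main}
Let $\M$ be properly infinite with a normal state $\varphi$.
\begin{itemize}
\item[\rm(i)] If $\varphi$ is faithful, then $\rho:\Z\to\bbr$ is a law invariant coherent risk measure iff
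\begin{equation}\label{rep}
\rho(Z)=\sup_{\theta\in\cS}\rho_\theta(P_Z),\qquad Z\in\Z,
\end{equation}
for a nonempty $\cS\subset\Theta$, that is, iff \eqref{main} holds.
\item[\rm(ii)] If $\varphi$ is not faithful and $\M$ is a factor, e.g., $\M=B(\Hs)$, then $\varphi$ is the only law invariant coherent risk measure on $\Z$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\rho$ be law invariant and coherent. By Lemma \ref{lem:emb}, every $\nu\in\cL_0$ is the law of some $Z\in\Z$, and the functional induced on $\cL_0$ is matrix coherent. Theorem \ref{th:mat} gives \eqref{rep} for $Z$ of finite spectrum. A general $Z$ is the norm limit of $\lfloor kZ\rfloor/k$, and both sides of \eqref{rep} pass to the limit, the right one by \eqref{cont}. This argument does not use faithfulness. The converse in (i) is Proposition \ref{pr:coh}.

For (ii), let $Q$ be the largest projection with $\varphi(Q)=0$. It differs from $0$ and $I$, so it is not central. There are unitaries $U\in\M$ arbitrarily close to $I$ with $\varphi(UQU^*)>0$. Otherwise we would have $UQU^*\le Q$ and $U^*QU\le Q$ for all $U$ near $I$, and $Q$ would be central. For such $U$ and for $\theta\in\cS$, \eqref{sand} and $\rho(Q)=\rho(0)=0$ give
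\[
\kappa(\theta)\le\rho(UQU^*)\le\|UQU^*-Q\| .
\]
Hence $\kappa(\theta)=0$, and $\rho_\theta=\bbe$ by \eqref{sand}.
\end{proof}

In the terminology of \cite{PS}, all these risk measures are regular, with $L_\infty$ in place of $L_p$: they come from classical ones. They are, however, of a very special kind.

\begin{cor}\label{cor:sand}
Let $\rho$ be operator coherent. Then $\kappa:=\lim_{p\downarrow0}\rho(\nu_p)$ exists, and
\[
(1-\kappa)\,\bbe+\kappa\,b\ \le\ \rho\ \le\ \hvr_\kappa .
\]
\end{cor}

\begin{proof}
By \eqref{sand} the inequalities hold with $\kappa=\sup_{\theta\in\cS}\kappa(\theta)$. At $\nu_p$ both bounds tend to this number as $p\downarrow0$, by \eqref{bern}.
\end{proof}

Thus the charge for a unit loss of vanishing probability confines $\rho$ between the worst cases over a contamination neighborhood and over a Hellinger ball.

\section{Minimal Kusuoka sets}\label{sec:min}

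In this section $\rho$ is operator coherent. We call $\cS\subset\Theta$ a \emph{Kusuoka set} of $\rho$ if $\rho=\sup_{\theta\in\cS}\rho_\theta$ on $\cL$. In the setting of Theorem \ref{th:main}(i) this is equivalent to \eqref{rep}, because every law in $\cL_0$ occurs there.

\begin{proposition}\label{pr:comp}
The set $\Theta$ is compact, and $\theta\mapsto\rho_\theta(\nu)$ is continuous for every $\nu\in\cL$.
\end{proposition}

\begin{proof}
Let $S$ be multiplication by $s$ on $L_2(\theta)$. Its compression to $\one^\perp$ is injective, since $\one$ is cyclic. Diagonalize this compression, and add zeros if the dimension is finite. This realizes $\theta$ by a positive operator $\sigma$ on $\ell_2$, with basis $e=e_0,e_1,\dots$, such that
\begin{equation}\label{nf}
\Tr\sigma\le1,\qquad\lan e_i,\sigma e_j\ran=s_i\delta_{ij}\ \ (i,j\ge1),\qquad s_1\ge s_2\ge\cdots .
\end{equation}
Let $P_N$ project onto the span of $e_0,\dots,e_N$, and $Q_N:=I-P_N$. Then $\|Q_N\sigma Q_N\|\le1/N$. The operator $Q_N\sigma P_N=Q_N\sigma ee^*$ has rank at most one, and norm at most $\|Q_N\sigma^{1/2}\|\le N^{-1/2}$. Comparing $\sigma$ with $P_N\sigma P_N+Q_N\sigma Q_N$ and using \eqref{lip} and \eqref{sum}, we get
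\[
\|\sigma-P_N\sigma P_N\|\le3N^{-1/2},\qquad
|c(\sigma,\nu)-c(P_N\sigma P_N,\nu)|\le2\|L\|N^{-1/2}.
\]
Every sequence of positive operators of the form \eqref{nf} has a subsequence which converges entrywise to another such operator. By these uniform bounds the subsequence converges in norm, and its costs converge to the cost of the limit. Norm convergence implies weak convergence of the spectral measures. Both assertions follow.
\end{proof}

Let $\U:=\{Z\in C^1[0,1]:Z'>0\}$, an open convex subset of the separable Banach space $C^1[0,1]$. We view its elements as random variables on $[0,1]$. Their laws are those with a continuous positive density on a compact interval. The next result shows that the classical worst case density determines a whole operator.

\begin{proposition}\label{pr:low}
Suppose that $\rho$, as a function on $C^1[0,1]$, is G\^ateaux differentiable at $Z\in\U$. Let $\nu$ be the law of $Z$ and $[a,b]$ its support. Then there are a nonnegative $\zeta\in L_1(\nu)$ and $\beta\ge0$ such that
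\begin{equation}\label{der}
\rho'(Z)[g\circ Z]=\int g\zeta\,d\nu+\beta g(b),\qquad g\in C^1[a,b].
\end{equation}
Exactly one $\theta\in\Theta$ satisfies $\rho_\theta\le\rho$ and $\rho_\theta(\nu)=\rho(\nu)$. It is the spectral measure at $\one$ of the operator on $L_2(\nu)$ with the L\"owner kernel
\begin{equation}\label{ker}
T(x,y)=\frac1{x-y}\int_y^x\zeta(t)\,dt .
\end{equation}
Moreover,
\begin{equation}\label{cs}
T(x,y)^2\le\zeta(x)\zeta(y)\quad\text{for almost all }(x,y).
\end{equation}
\end{proposition}

\begin{proof}
Such a $\theta$ exists in the closure of any Kusuoka set, by Proposition \ref{pr:comp}. Fix any such $\theta$. Take $\Hs=L_2(\nu)\oplus\K$, $B$, $\xi$ and $W$ from Lemma \ref{lem:dil}(ii), and write
\[
\tau:=W\sigma_\theta W^*=\begin{pmatrix}T&T_{12}\\T_{12}^*&T_{22}\end{pmatrix}.
\]
This density operator has spectral measure $\theta$ at $\xi$, and $\Tr(\tau B)=\rho(\nu)$. Write $T=\sum_k\psi_k\psi_k^*$ with $\sum_k\|\psi_k\|^2\le1$, and put $\zeta:=\sum_k|\psi_k|^2$ and $\beta:=\Tr T_{22}$.

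For $g\in C^1[a,b]$ and small $|\e|$, the function $x+\e g(x)$ is increasing. So Lemma \ref{lem:dil}(i) applies to $B+\e g(B)$ and gives
\[
\rho(Z)+\e\Tr(\tau g(B))\le\rho_\theta(Z+\e\,g\circ Z)\le\rho(Z+\e\,g\circ Z).
\]
This proves \eqref{der}. In particular, $\zeta$ does not depend on the choice of $\theta$.

Next, let $G$ be bounded and self-adjoint with $G\xi=0$. Lemma \ref{lem:dil}(i), applied to the isometries $\exp(i\e G)W$, shows that $\Tr(\exp(i\e G)\tau\exp(-i\e G)B)$ is maximal at $\e=0$. Hence $\Tr(G(B\tau-\tau B))=0$. The skew-adjoint operator $B\tau-\tau B$ thus has zero compression to $\xi^\perp$, which means that
\begin{equation}\label{comm}
B\tau-\tau B=v\xi^*-\xi v^*\quad\text{for some }v=(f,w)\in\Hs .
\end{equation}
The upper right block of \eqref{comm} reads $(b-X)T_{12}=\one w^*$. Since $(b-x)^{-1}\notin L_2(\nu)$, it follows that $w=0$. Since $b-X$ is injective, $T_{12}=0$. Therefore $\theta$ is the spectral measure of $T$ at $\one$.

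The upper left block of \eqref{comm} gives
\[
(x-y)\sum_k\psi_k(x)\overline{\psi_k(y)}=f(x)-\overline{f(y)}\quad\text{for almost all }(x,y).
\]
Let $J\subset(a,b)$ be a compact interval, and put $d_\e(y):=\sum_k\psi_k(y+\e)\overline{\psi_k(y)}$ for small $|\e|$. The density of $\nu$ is bounded above and away from zero, and translations are continuous in $L_2$. Hence $\e\mapsto d_\e$ is continuous in $L_1(J)$, with $d_0=\zeta$. By Fubini's theorem, the identity
\[
\e\,d_\e=f(\cdot+\e)-\bar f\quad\text{in }L_1(J)
\]
holds for almost all small $\e$, and by continuity for all of them. At $\e=0$ it shows that $f$ is real. Dividing by $\e$ and letting $\e\to0$, we see that the distributional derivative of $f$ is $\zeta$. So $T$ has the kernel \eqref{ker}, and $\theta$ is determined by $\zeta$. Finally, \eqref{cs} is the Cauchy--Schwarz inequality for $\sum_k\psi_k(x)\overline{\psi_k(y)}$.
\end{proof}

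Let $\U_\rho$ be the set of points of $\U$ at which $\rho$ is G\^ateaux differentiable. For $Z\in\U_\rho$, denote the measure of Proposition \ref{pr:low} by $\theta_Z$.

\begin{theorem}\label{th:min}
Let $\rho$ be operator coherent. The closure of $\{\theta_Z:Z\in\U_\rho\}$ is a Kusuoka set of $\rho$, and it is contained in every closed Kusuoka set of $\rho$.
\end{theorem}

\begin{proof}
Over a closed Kusuoka set the supremum is attained, by Proposition \ref{pr:comp}. By Proposition \ref{pr:low}, such a set contains every $\theta_Z$.

Conversely, $\tilde\rho:=\sup_{Z\in\U_\rho}\rho_{\theta_Z}$ agrees with $\rho$ on $\U_\rho$. By Mazur's theorem \cite{Maz}, a continuous convex function on a separable Banach space is G\^ateaux differentiable on a dense set. Hence $\tilde\rho=\rho$ on $\U$. Now let $\nu\in\cL$, and let $[a,b]$ be the convex hull of its support. Convolve $\nu$ with a continuous density supported in $[-1/k,1/k]$, and mix the result, with weight $1/k$, with the uniform law on $[a-1/k,b+1/k]$. This gives laws of elements of $\U$, and \eqref{cont} shows that $\tilde\rho(\nu)=\rho(\nu)$.
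\end{proof}

Applying the theorem to singletons we obtain the following.

\begin{cor}
If $\theta,\theta'\in\Theta$ and $\rho_\theta=\rho_{\theta'}$, then $\theta=\theta'$.
\end{cor}

\section{Dominance and mixtures}\label{sec:dom}

The classical risk measures rank two laws unanimously iff the laws are comparable in the increasing convex order. For observables, Stieltjes transforms take the place of the stop-loss transforms.

\begin{proposition}\label{pr:dom}
For $\nu,\nu'\in\cL$ the following are equivalent:
\begin{itemize}
\item[\rm(i)] $\rho(\nu)\le\rho(\nu')$ for every operator coherent $\rho$;
\item[\rm(ii)] $\hvr_\alpha(\nu)\le\hvr_\alpha(\nu')$ for every $\alpha\in[0,1]$;
\item[\rm(iii)] $b(\nu)\le b(\nu')$, and $\int(t-x)^{-1}d\nu\le\int(t-x)^{-1}d\nu'$ for every $t>b(\nu')$.
\end{itemize}
\end{proposition}

\begin{proof}
Theorems \ref{th:roof} and \ref{th:mat} give the equivalence of (i) and (ii), and (iii) implies (ii) by \eqref{hvr}. Assume (ii). The case $\alpha=1$ gives $b(\nu)\le b(\nu')$. Fix $t>b(\nu')$. By the Cauchy--Schwarz inequality $h_\nu'(t)\ge1$, so there is $\alpha\in[0,1)$ with $(1-\alpha)h_\nu'(t)=1$. By concavity of $h_\nu$, this $t$ is optimal in \eqref{hvr}. Hence
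\[
t-(1-\alpha)h_\nu(t)=\hvr_\alpha(\nu)\le\hvr_\alpha(\nu')\le t-(1-\alpha)h_{\nu'}(t),
\]
which is (iii).
\end{proof}

One might now expect that \eqref{kus} holds literally, with $\hvr$ in place of $\avr$. This is false. The uniform distribution $\theta$ on $\{0,\frac13,\frac23\}$ gives a counterexample, by the next theorem.

\begin{theorem}\label{th:inf}
Suppose that the support of $\theta\in\Theta$ is finite and has at least three points. Then there is no set $\cM$ of probability measures on $[0,1]$ with $\rho_\theta=\sup_{\mu\in\cM}\int_0^1\hvr_\alpha\,d\mu(\alpha)$.
\end{theorem}

\begin{proof}
Suppose that such a set exists. As $\hvr_\alpha$ is continuous in $\alpha$, we may take it closed, so that the supremum is attained. Let $Z(x):=x$ on $[0,1]$. There are $\mu_0\in\cM$ and, by Theorem \ref{th:roof}, a measure $\mu_1\in\cM_\theta$ from a finite decomposition \eqref{dec} such that
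\begin{equation}\label{squeeze}
\int\hvr_\alpha\,d\mu_0\le\rho_\theta\le\int\hvr_\alpha\,d\mu_1\quad\text{on $\cL$, with equalities at $Z$.}
\end{equation}

\emph{Step 1: $\mu_0=\mu_1$.} For the uniform law, $h(t)=1/\log(t/(t-1))$ is strictly concave, and $h'$ decreases from $\infty$ to $1$ on $(1,\infty)$. For $0<\alpha<1$, the infimum in \eqref{hvr} is thus attained at the solution $t_\alpha>1$ of $(1-\alpha)h'(t)=1$. Put $y_\alpha:=1/t_\alpha$ and $y_0:=0$. The map $\alpha\mapsto y_\alpha$ is a homeomorphism of $[0,1)$.

Let $g\in C^1[0,1]$. Fixing $t=t_\alpha$ in \eqref{hvr} gives a smooth local majorant of the convex function $\e\mapsto\hvr_\alpha(Z+\e g)$, which touches it at $\e=0$. So the latter function is differentiable at $0$, with derivative
\[
\int_0^1g(x)\,\frac{1-y_\alpha}{(1-xy_\alpha)^2}\,dx .
\]
This also holds for $\alpha=0$, while for $\alpha=1$ the derivative is $g(1)$. By dominated convergence we may differentiate the two mixtures in \eqref{squeeze}, and their derivatives at $Z$ must agree. Consequently $\mu_0\{1\}=\mu_1\{1\}$, and the function
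\[
\int_{[0,1)}\frac{1-y_\alpha}{(1-xy_\alpha)^2}\,d\mu_i(\alpha)
=\sum_{k\ge0}(k+1)x^k\int_{[0,1)}(1-y_\alpha)y_\alpha^k\,d\mu_i(\alpha),\qquad 0\le x<1,
\]
is the same for $i=0,1$. A finite measure on $[0,1]$ is determined by its moments, so $\mu_0=\mu_1$. Hence equality holds in \eqref{squeeze} for every law.

\emph{Step 2: a two point law.} Choose the phases in \eqref{dec} so that $\lan e,\eta_k\ran=\sqrt{1-\alpha_k}$. Take $p\in(0,1)$ with $p<1-\alpha_k$ whenever $\alpha_k<1$. An optimal operator in \eqref{cost} for $\nu_p$ has the form $V=\one e^*+uw^*$, where $w\perp e$, $\|w\|\le1$, and $u$ is the basis vector used for \eqref{bern}. By Step 1, equality holds in \eqref{term} for every $k$. That is, $z=\lan w,\eta_k\ran$ is a minimizer in \eqref{bern} for $\alpha=\alpha_k$.

If $\alpha_k<1$, then $(1-p)(1-\alpha_k)>p\alpha_k$, and the only minimizer is $z=\sqrt{\alpha_k}$. The case of equality in the Cauchy--Schwarz inequality gives $\eta_k=\sqrt{1-\alpha_k}\,e+\sqrt{\alpha_k}\,w$. If $\alpha_k=1$, the only minimizer is $z=0$, and $\eta_k$ is orthogonal to $e$ and $w$. So the span of $e$ and $w$ is invariant under $\sigma_\theta$. Then $\theta$ has at most two atoms, a contradiction.
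\end{proof}

\section{Examples}\label{sec:ex}

We apply the results to some standard families. A classical risk measure always satisfies (A3) and (A4) on matrices, and (A2) implies (A1) because $\rho(Z)\le0$ for $Z\le0$. By Theorem \ref{th:mat}, each negative statement below therefore means that subadditivity fails for two Hermitian matrices under some faithful state.

\subsection{Risk measures on $L_p$ and comonotone risk measures}

\begin{proposition}\label{pr:lp}
\begin{itemize}
\item[\rm(i)] A real valued law invariant coherent risk measure on $L_p[0,1]$, $1\le p<\infty$, is operator coherent only if it is the expectation.
\item[\rm(ii)] For a probability measure $\mu$ on $[0,1]$, the mixture $\int_0^1\avr_\alpha\,d\mu(\alpha)$ is operator coherent iff $\mu$ is concentrated on $\{0,1\}$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Such a risk measure is continuous in the $L_p$ norm \cite{RS}. So $\kappa=0$ in Corollary \ref{cor:sand}.

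(ii) A mixture of $\bbe$ and $b$ is operator coherent. Conversely, on $\U$ the risk measure is the linear functional $\int_0^1s(u)Z(u)\,du+\mu\{1\}Z(1)$, where $s(u):=\int_{[0,u]}(1-\alpha)^{-1}d\mu(\alpha)$. Thus Proposition \ref{pr:low} applies at every $Z\in\U$, with $\zeta=s\circ Z^{-1}$. For continuity points $u<v$ of $s$ in $(0,1)$, inequality \eqref{cs} gives
\[
\Big(\frac{\int_u^vs(t)Z'(t)\,dt}{\int_u^vZ'(t)\,dt}\Big)^2\le s(u)s(v).
\]
Concentrating $Z'$ near $v$ we obtain $s(v)\le s(u)$. So the nondecreasing function $s$ is constant on $(0,1)$, and $\mu$ has no mass there.
\end{proof}

Part (i) covers the higher order measures and the semideviations discussed in \cite{PS}.

\subsection{Power mean risk measures}

For $r\le1$ and $0<\gamma<1$ consider
\[
\rho^{r,\gamma}(Z):=\inf_{t>b(P_Z)}\big\{t-\gamma\,m_r(t-Z)\big\},\qquad m_r(Y):=\varphi(Y^r)^{1/r},
\]
with $m_0(Y):=\exp\varphi(\log Y)$. By the reverse Minkowski inequality these are classical risk measures. They are worst case expectations over power divergence balls (cf.~\cite{PSch}). The value $r=-1$ gives $\hvr_{1-\gamma}$, and $r=0$ gives the reverse Kullback--Leibler ball. The positive half of the next result rests on the same operator concavity as the formulas in \cite{BFT}.

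\begin{proposition}
Let $r\le1$ and $0<\gamma<1$. Then $\rho^{r,\gamma}$ is operator coherent iff $r\ge-1$.
\end{proposition}

\begin{proof}
The functions $y^r$ for $0<r\le1$, $\log y$, and $-y^r$ for $-1\le r<0$ are operator monotone and operator concave on $(0,\infty)$ \cite[Chapter V]{Bha}. For $r\in[-1,1]$, the functional $m_r$ on positive invertible operators is therefore monotone and has convex upper level sets. Being positive and homogeneous, it is superadditive. Also $m_r\le\varphi$, so that $\rho^{r,\gamma}\ge\bbe$ is finite. Axioms (A1)--(A4) follow.

Let $r<-1$ and $Z(x):=x$ on $[0,1]$. As $t\downarrow1$, $m_r(t-Z)$ is of order $(t-1)^{1+1/r}$, with an exponent in $(0,1)$. As $t\to\infty$, the objective tends to infinity. So the infimum is attained at some $t>1$. As in the proof of Theorem \ref{th:inf}, $\rho^{r,\gamma}$ is differentiable at $Z$, with $\zeta(x)$ proportional to $(t-x)^{-q}$, where $q:=1-r>2$. For $0<y_1<y_2$, Jensen's inequality gives
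\[
\frac1{y_2-y_1}\int_{y_1}^{y_2}y^{-q}\,dy>\Big(\frac1{y_2-y_1}\int_{y_1}^{y_2}y^{-2}\,dy\Big)^{q/2}=(y_1y_2)^{-q/2}.
\]
This violates \eqref{cs}.
\end{proof}

\section{Conclusion}\label{sec:concl}

On a properly infinite von Neumann algebra with a faithful normal state, the law invariant coherent risk measures have a Kusuoka representation with a smallest closed representing set. The class is the same for all such spaces. It is built from Hellinger risk measures, and every member other than the expectation gives positive weight to the largest possible loss.

The assumption on the algebra cannot simply be dropped, as the commutative nonatomic case shows. We have not determined the law invariant coherent risk measures on a fixed finite algebra with a state which is not a trace. This includes matrices of one fixed order.

\end{document}
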